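# The embedded leaky integrate-and-fire model is asymptotically optimal for tracking the linearized Morris-Lecar amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ditlevsen and Greenwood approximated the subthreshold amplitude of the linearized stochastic Morris-Lecar neuron by a radial Ornstein-Uhlenbeck (OU) process, which they used as a leaky integrate-and-fire (LIF) model. We ask whether another LIF model can follow the amplitude more closely. Let $\varepsilon$ be the ratio of damping to frequency, and measure the error in the supremum norm on a fixed interval of slow time, under the best coupling. We prove that, as $\varepsilon\to0$, every time-homogeneous regular one-dimensional diffusion has error at least $(\kappa/2-o(1))\sqrt{2\varepsilon\log(1/\varepsilon)}$, however its coefficients depend on $\varepsilon$. Here $\kappa=\max_{0\le a\le\pi}(\sqrt a-\sqrt{a-\sin a})\approx0.608$. The radial OU process attains this bound. For the underlying two-dimensional OU approximation the exact constant is $1/\sqrt{2\pi}$ in place of $\kappa/2$. The bounds carry over, in probability, to the nonlinear neuron near a Hopf point when the noise is $O(\varepsilon^{5/4})$.

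## 1. Introduction

Between spikes, a stochastic LIF neuron is a one-dimensional diffusion. A conductance-based neuron such as the Morris-Lecar (ML) model has at least two variables. Ditlevsen and Greenwood [5] connected the two descriptions. They linearized the ML model at its stable focus and applied an averaging theorem of Baxendale and Greenwood [2]. When the damping is small compared with the frequency, the amplitude of the resulting oscillation is close in law to a radial OU process. This is their embedded LIF model. Yamakou et al. [17] carried the construction over to the FitzHugh-Nagumo neuron and bounded the linearization error.

The averaging theorem gives no rate. It also does not say whether the limit is the best model to use before the limit is reached. One might hope to do better by correcting the drift and the noise of the LIF. General path-space averaging theorems for such systems are proved in [6, 8], and error bounds for averaging and for effective low-dimensional dynamics are given in [7, 13, 14]. These results establish the accuracy of a specified reduced model. We know of no earlier lower bound for this problem that holds for all one-dimensional diffusions, nor of exact constants.

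In Section 3 we state that, in the limit of light damping, no time-homogeneous regular diffusion follows the path of the linearized amplitude more closely than the radial OU process, even by a constant factor. We also give the exact errors of the radial and the two-dimensional approximations. Their order, $\sqrt{\varepsilon\log(1/\varepsilon)}$, is the one suggested by Lévy's modulus of continuity, and we claim no novelty for it. The contribution is the optimality over all diffusions, together with the constants. The lower bound is proved in Sections 4 and 5, and the matching couplings are built in Section 6.

The reason for the bound can be described informally. Channel noise pushes the state in one fixed direction. Twice in every oscillation that direction is tangent to the orbit, and for a short window the amplitude is almost free of noise. A time-homogeneous diffusion cannot tell when these quiet windows occur. Over many oscillations it will make an unusually large move during one of them, and the amplitude cannot follow. The difficulty is that the competing diffusion may have arbitrary structure on scales below the permitted error. We show that no such structure makes large moves rarer, on the exponential scale, than they are for Brownian motion.

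Several ingredients are borrowed. The use of extreme increments to obstruct a coupling is classical in strong approximation [4]. Matching two processes on a grid and then coupling their bridges is used, for example, in [1]. Our tilting argument follows the treatment of subordinators in [10], and the Appendix adapts the proof of the isoperimetric inequality by Wirtinger's inequality [12].

## 2. The Morris-Lecar amplitude during quiescence

The ML model with channel noise has the form
$$dv_t=f_1(v_t,w_t)\,dt,\qquad dw_t=f_2(v_t,w_t)\,dt+\sigma^*f_3(v_t,w_t)\,dB^{(1)}_t, \tag{1}$$
where $v$ is the voltage and $w$ the normalized potassium conductance. The coefficients are given in [5]. We need only that they are smooth near the equilibrium and that $f_3>0$ there. As in [5], the neuron starts at the equilibrium. Its linearization is
$$dX_t=\mathbf JX_t\,dt+\mathbf G\,dB_t,\qquad X_0=0,$$
where $\mathbf J$ has eigenvalues $-\lambda\pm i\omega$ with $\lambda,\omega>0$. In (1) the matrix $\mathbf G$ has rank one. We allow a general $\mathbf G\neq0$, so that current noise can be included.

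Identify $\mathbb R^2$ with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$. Choose $\mathbf Q$ so that $\mathbf Q^{-1}\mathbf J\mathbf Q$ is multiplication by $-\lambda-i\omega$. After composing $\mathbf Q$ with a rotation, we may assume that
$$\mathbf Q^{-1}\mathbf G(\mathbf Q^{-1}\mathbf G)^T=\tau^2\operatorname{diag}(1+\rho,1-\rho),\qquad \tau>0,\quad 0\le\rho\le1.$$
The ML model has $\rho=1$. Put $\varepsilon=\lambda/\omega$ and
$$U_t=\frac{\sqrt\lambda}{\tau}\,e^{it/\varepsilon}\,\mathbf Q^{-1}X_{t/\lambda}. \tag{2}$$
Then $U_0=0$ and, with new independent Brownian motions,
$$dU_t=-U_t\,dt+dM_t,\qquad dM_t=e^{it/\varepsilon}\big(\sqrt{1+\rho}\,dB^{(1)}_t+i\sqrt{1-\rho}\,dB^{(2)}_t\big). \tag{3}$$
The component of $M$ in the direction $e^{i\varphi}$ has variance rate $1+\rho\cos2(t/\varepsilon-\varphi)$. Hence the covariance of an increment of $M$ of duration $t$ differs from $t\mathbf I$ by at most $\varepsilon$ in operator norm. It equals $t\mathbf I$ when $t$ is a multiple of $\pi\varepsilon$.

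By [2], $U$ converges in law as $\varepsilon\to0$ to the solution of
$$dS_t=-S_t\,dt+dW_t,\qquad S_0=0,$$
where $W$ is a standard planar Brownian motion. We call $A=|U|$ the *amplitude*. The embedded LIF of [5] is the radial OU process $R=|S|$, which has drift $1/(2R)-R$ and unit noise. If $\rho=0$, then $A$ and $R$ have the same law. From now on $\rho\in(0,1]$ is fixed.

## 3. The accuracy of the embedding

By a *LIF diffusion* we mean any regular diffusion on an interval, with any initial law. That is, it is a continuous, time-homogeneous strong Markov process without killing which can reach every state from every interior state. This includes the usual nondegenerate models $dY=\mu(Y)\,dt+\sigma(Y)\,dB$, and also diffusions with sticky or skew points. The class is closed under continuous strictly monotone changes of variable.

Fix $T>0$ and let $\|\cdot\|$ be the supremum norm on $[0,T]$. For $1\le p<\infty$, let $\mathcal W_p(X,Y)$ be the infimum of $(E\|X-Y\|^p)^{1/p}$ over all couplings. Write
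$$\Lambda=\log(1/\varepsilon),\qquad L=\sqrt{2\varepsilon\Lambda},\qquad \kappa=\max_{0\le a\le\pi}\big(\sqrt a-\sqrt{a-\rho\sin a}\big).$$
For $\rho=1$ we have $\kappa\approx0.608$. All limits are taken as $\varepsilon\to0$.

**Theorem 1.** *For each $\varepsilon$, let $Y$ be any LIF diffusion, coupled with $U$ in any way. If $c<\kappa/2$, then $P(\|A-Y\|\le cL)\to0$.*

**Theorem 2.** *If $c>\kappa/2$, there are couplings with $P(\|A-R\|\le cL)\to1$. Moreover, for every $1\le p<\infty$,*
$$\mathcal W_p(A,R)\sim\inf_Y\mathcal W_p(A,Y)\sim\frac\kappa2\sqrt{2\varepsilon\log(1/\varepsilon)},$$
*where the infimum is over all LIF diffusions.*

The next result is the sharp form of the averaging theorem used in [5].

**Theorem 3.** *Let $\rho=1$. If $c<1/\sqrt{2\pi}$, then $P(\|U-S\|\le cL)\to0$ for all couplings. If $c>1/\sqrt{2\pi}$, there are couplings for which this probability tends to one. For every $1\le p<\infty$,*
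$$\mathcal W_p(U,S)\sim\sqrt{\frac\varepsilon\pi\log\frac1\varepsilon}.$$

**Corollary.** *In the nonlinear model (1), let the input current approach, from the stable side, a value at which the equilibrium has eigenvalues $\pm i\omega_0\ne0$. Let $0<\sigma^*=O(\lambda^{5/4})$. Define $\tilde U$ by (2), with $X$ replaced by the displacement of $(v,w)$ from equilibrium. Then the statements about probabilities in Theorems 1–3 hold with $\tilde U,|\tilde U|$ in place of $U,A$.*

*Proof.* Drive $U$ and $\tilde U$ by the same noise, and stop when $|\tilde U|$ reaches a constant $K$. Until then the displacement is $O(\delta)$, where $\delta=\sigma^*/\sqrt\lambda$. The eigenvalues $\pm i\omega_0$ have no resonance of order two. So a near-identity quadratic change of coordinates, with bounded coefficients, removes the quadratic terms of the drift.

This change moves $\tilde U$ by $O(\delta)$. By Itô's formula, the new process satisfies (3) with errors $O(\delta)$ in the diffusion coefficient and $O(\delta+\delta^2/\lambda)$ in the drift. All these errors are $O(\sqrt\varepsilon)$. Variation of constants and Doob's inequality bound the stopped difference from $U$ by $O_P(\sqrt\varepsilon)$. Since $\|U\|$ is tight and $K$ is arbitrary, $\|\tilde U-U\|=o_P(L)$. Gluing couplings gives the result. ∎

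## 4. Fast passages of a one-dimensional diffusion

In this section we show that a diffusion which looks Brownian on the scale
$$h=L\Lambda$$
makes large moves on the finer scale $L$, in any prescribed periodic family of windows.

Let $H_y$ be the hitting time of $y$. We use the standard theory of the scale function $s$ and speed measure $m$ [9], normalized so that the generator is $\frac12\frac d{dm}\frac d{ds}$. We also use Rösler's theorem [15]: the passage time of a one-dimensional diffusion from a fixed state to a fixed level has a unimodal law.

**Proposition 1.** *Let $J$ be an open interval, and let $Y=Y^\varepsilon$ be LIF diffusions with the following property.*

**(B)** *Whenever $x=x_\varepsilon$ stays in a compact subset of $J$, it is eventually a state of $Y$, and the law of $((Y_{h^2t}-x)/h)_{t\ge0}$ under $P_x$ converges to Wiener measure.*

*Fix a compact $J_0\subset J$, numbers $0<a<a'$, and $\beta\in(0,1)$. Then, uniformly in $x\in J_0$ and $t_0\in\mathbb R$, the following event has $P_x$-probability at least $\varepsilon^{\beta+o(1)}$: the oscillation of $Y$ is at least $d=\beta\sqrt a\,L$ on one of the sets*
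$$[0,2h^2]\cap\big(t_0+j\pi\varepsilon+[0,a'\varepsilon]\big),\qquad j\in\mathbb Z.$$

*Proof.* It suffices to treat arbitrary sequences $x=x_\varepsilon$ and $t_0=t_{0,\varepsilon}$.

*Step 1: choice of an interval.* Multiplying $s$ by a constant and dividing $m$ by the same constant, we arrange that $s(x+h)-s(x)=h$. By (B), the exit probabilities of the rescaled process from bounded intervals converge to the Brownian ones. Hence $(s(x+hu)-s(x))/h\to u$ locally uniformly.

Also by (B), the rescaled process leaves a given bounded interval within unit time with probability bounded below, uniformly in its starting point. Its exit times therefore have uniformly geometric tails, and their means converge.

Put $\hat m(du)=m(x+h\,du)/h$. The Green function formula for the mean exit time from $(v-b,v+b)$, starting at $v$, now gives
$$\int_{|u-v|<b}\big(b-|u-v|+o(1)\big)\,\hat m(du)\to b^2,$$
with $o(1)$ uniform in $u$. So $\hat m$ is locally bounded, and the integral of each tent function converges to its Lebesgue integral. Thus $\hat m$ converges vaguely to Lebesgue measure.

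The interval $(x+h,x+2h]$ contains $\lfloor h/d\rfloor$ disjoint intervals of length $d$, and $h/d\to\infty$. One of them, $(y,y+d]$, therefore satisfies
$$s(y+d)-s(y)+m(y,y+d]\le(2+o(1))\,d. \tag{4}$$

*Step 2: the Laplace transform.* Let $\Psi(\nu)=-\log E_y\exp(-\nu H_{y+d})$ and $\nu_0=\sqrt\Lambda/\varepsilon$. We claim that
$$\Psi(\nu)\le(1+o(1))\,d\sqrt{2\nu}\qquad\text{uniformly for }\nu\ge\nu_0. \tag{5}$$

Put $\gamma=\sqrt{2\nu}$ and $\psi(u)=E_u\exp(-\nu H_{x+3h})$ for $u<x+3h$. This function is positive, continuous and nondecreasing. Its right derivative $\psi^+$ with respect to $s$ satisfies $d\psi^+=\gamma^2\psi\,dm$. For $q=\psi^+/\psi\ge0$ we obtain
$$dq=\gamma^2dm-q^2ds,\qquad \Psi(\nu)=\int_y^{y+d}q\,ds.$$
The derivative of $\frac12\log(\gamma^2+q^2)$ with respect to $q$ is at most $1/(2\gamma)$. Consequently, also at atoms of $m$,
$$q\,ds+\tfrac12\,d\log(\gamma^2+q^2)\le\frac{\gamma^2q}{\gamma^2+q^2}\,ds+\frac\gamma2\,dm\le\frac\gamma2(ds+dm).$$
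Integrating and using (4) gives
$$\Psi(\nu)\le(1+o(1))\gamma d+\log(1+q(y)/\gamma).$$

To bound the last term, note that $\psi(y)\ge\psi^+(x)(s(y)-s(x))\ge h\psi^+(x)$ and $\psi^+(y)\le\psi^+(x)+\gamma^2\psi(y)\,m(x,y]$. So $q(y)\le1/h+3h\gamma^2$ for small $\varepsilon$. For $\nu\ge\nu_0$ we have $\gamma d\ge\mathrm{const}\cdot\Lambda^{3/4}$ and $1\le\gamma h=O(\Lambda)\,\gamma d$. The logarithm is therefore $o(\gamma d)$, which proves (5).

*Step 3: the probability of a fast passage.* The time $H_{y+d}$ is a sum of independent passage times along an arbitrarily fine partition of $[y,y+d]$. Their Laplace transforms tend to one uniformly, by continuity of $\psi$. Hence $H_{y+d}$ is infinitely divisible, possibly with mass at infinity, and $\Psi$ is a Bernstein function. Its Lévy-Khintchine representation and the inequality $u^2e^{-u}\le2(1-e^{-u})$ give $-\nu^2\Psi''\le2\Psi$.

Let $t_1=\beta a\varepsilon$, and let $\nu$ maximize $\Psi(\nu)-\nu t_1$ on $[\nu_0,\infty)$. A maximizer exists by (5). Tilt the law of $H_{y+d}$ by the density $\exp(\Psi(\nu)-\nu H_{y+d})$. The tilted mean is $\Psi'(\nu)\le t_1$, with equality unless $\nu=\nu_0$. The tilted variance is at most $2\Psi(\nu)/\nu^2$.

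With tilted probability at least $1/2$, the passage time is thus within $2\sqrt{\Psi(\nu)}/\nu$ of its mean. By (5), this distance is $O(\varepsilon\Lambda^{-1/8})=o(\varepsilon)$. Therefore
$$P_y(H_{y+d}\le a\varepsilon)\ge\tfrac12\exp\big(-\Psi(\nu)+\nu\Psi'(\nu)-2\sqrt{\Psi(\nu)}\big).$$
If $\nu=\nu_0$, the exponent is at least $-O(\Lambda^{3/4})$. Otherwise $\nu t_1=\nu\Psi'(\nu)\le\Psi(\nu)$, so (5) gives $\Psi(\nu)=O(\Lambda)$ and
$$\Psi(\nu)-\nu t_1\le(1+o(1))\frac{d^2}{2t_1}=(\beta+o(1))\Lambda.$$
In both cases
$$P_y(H_{y+d}\le a\varepsilon)\ge\varepsilon^{\beta+o(1)}. \tag{6}$$

*Step 4: arrival in a window.* Along a subsequence, $(y-x)/h$ converges to a point of $[1,2]$. By (B), the law of $H_y/h^2$ under $P_x$ then converges to a Brownian passage law, which has no atoms. We may take $H_y$ to be finite by reflecting $Y$ at a fixed point of $J$ to the left of $J_0$. This changes the path on $[0,h^2]$ with probability $o(1)$.

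Choose an integer $N$ with $\pi/N\le a'-a$. Cut $[0,h^2]$ into cells of length $\pi\varepsilon/N$, aligned so that every $N$th cell begins a window. The masses which $H_y$ gives to these cells tend to zero uniformly. By Rösler's theorem they are monotone on each side of the mode, apart from a bounded number of cells.

The total masses of the $N$ residue classes therefore differ by $o(1)$. Their sum $P_x(H_y\le h^2)$ is bounded below. So, with probability bounded below, $Y$ reaches $y$ by time $h^2$ and in the first cell of a window. The strong Markov property and (6) finish the proof. ∎

## 5. Comparison of the amplitude with an arbitrary LIF

In this section we prove Theorem 1. We may assume $c>0$, and we extend both processes beyond time $T$. Suppose that $\mathcal E=\{\|A-Y\|\le cL\}$ has probability at least $2p_0>0$ along a sequence $\varepsilon\to0$. Since $U_{T/2}$ has a nondegenerate Gaussian limit, we can fix $x_0>0$ so that
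$$\mathcal E_1=\mathcal E\cap\{A_{T/2}>3x_0\}$$
eventually has probability at least $p_0$. Put $J=(0,3x_0)$ and $J_0=[x_0/2,2x_0]$. Markov properties will be applied to each process only in its own filtration, so the coupling is unrestricted.

### 5.1. The diffusion has property (B)

Let $x=x_\varepsilon$ stay in a compact subset of $J$. Let $H'$ be the first time that $A$ reaches $x-cL$, and put $\hat A_t=(A_{H'+h^2t}-A_{H'})/h$.

Given the past of $U$ at $H'$, the process $(U_{H'+h^2t}-U_{H'})/h$ is, up to a vanishing drift, a Gaussian martingale with bounded variance rate and covariance $t\mathbf I+O(\varepsilon/h^2)$. Since $\varepsilon/h^2\to0$, linearizing the modulus shows that $\hat A$ converges in law to Brownian motion.

On $\mathcal E_1$, the time $H_x$ at which $Y$ first reaches $x$ lies between $H'$ and the first time $A$ reaches $x+cL$. As $L/h\to0$, these times differ by $o_P(h^2)$. Thus $\hat Y_t=(Y_{H_x+h^2t}-x)/h$ satisfies
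$$\hat Y-\hat A\to0\quad\text{locally uniformly, in probability on }\mathcal E_1. \tag{7}$$

This controls only part of the law of $\hat Y$. Repeated returns to $x$ control the rest. Fix $t_*>0$ and a continuous $f:C[0,t_*]\to[-1,1]$. Let $b_\varepsilon$ be its expectation for the rescaled $Y$ started at $x$, and let $b$ be its expectation for Brownian motion.

For a path starting at zero, set $\zeta_0=0$ and let $\zeta_{i+1}$ be its first zero after $\zeta_i+t_*$. Let $\bar f_n$ be the average of $f$ over the segments starting at $\zeta_0,\dots,\zeta_{n-1}$. The strong Markov property and Chebyshev's inequality give
$$P\big(H_x<\infty,\ \zeta_{n-1}<\infty,\ |\bar f_n(\hat Y)-b_\varepsilon|\ge\delta\big)\le\frac1{n\delta^2}.$$
The same bound holds for Brownian motion, with $b$ in place of $b_\varepsilon$.

The functionals $\zeta_i$ and $\bar f_n$ are finite and continuous at almost every Brownian path. By (7), $\bar f_n(\hat Y)-\bar f_n(\hat A)\to0$ in probability on $\mathcal E_1$. Choosing $n$ with $2/(n\delta^2)<p_0$, we obtain $|b_\varepsilon-b|\le3\delta$ for small $\varepsilon$. Since $\delta$, $f$ and $t_*$ were arbitrary, (B) holds.

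### 5.2. The quiet windows

Let $a$ attain the maximum defining $\kappa$. Since $2c<\kappa$, we can choose $a'>a$, $\beta\in(0,1)$ and $0<\theta<x_0/4$ such that
$$\sqrt{v_*}+2c<\beta\sqrt a,\qquad\text{where } v_*=a'-\rho\sin a'+4a'\theta/x_0. \tag{8}$$

On $\mathcal E_1$ the path of $U$ meets the circle of radius $x_0$ before time $T/2$. The laws of $U$ are tight, so we may use a finite net of this circle and a fine finite partition of time. After passing to a subsequence, we obtain a fixed point $z=x_0e^{i\varphi}$ and a fixed interval $I\subset[0,T]$ of positive length such that
$$\mathcal E_2=\mathcal E\cap\{|U_t-z|\le\theta\text{ for all }t\in I\}$$
has probability bounded below. Define the windows
$$I_j=I\cap\varepsilon\big(\varphi+\pi/2+j\pi+[-a'/2,a'/2]\big),\qquad j\in\mathbb Z.$$

While $|U-z|\le\theta$, the amplitude has bounded drift and quadratic variation rate $1+\rho\cos2(t/\varepsilon-\arg U_t)$, with $|\arg U_t-\varphi|\le2\theta/x_0$. Hence the martingale
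$$\int\mathbf 1_{\{|U-z|\le\theta\}}\langle U/A,dM\rangle$$
gains quadratic variation at most $v_*\varepsilon$ on each window.

By Gaussian concentration, the range of Brownian motion on $[0,1]$ exceeds $r\ge2$ with probability at most $e^{-(r-2)^2/2}$. Apply a time change and a union bound over the $O(1/\varepsilon)$ windows. On $\mathcal E_2$, outside an event of probability $o(1)$, the oscillation of $A$ on every window is at most $(\sqrt{v_*}+o(1))L$. By (8), the oscillation of $Y$ on every window is then less than $\beta\sqrt a\,L$. Also, $Y$ stays in $J_0$ throughout $I$.

These last two conditions involve $Y$ alone. Divide $I$ into intervals of length $2h^2$. There are $\varepsilon^{-1+o(1)}$ of them. By Proposition 1 and the Markov property, the two conditions hold together with probability at most
$$\big(1-\varepsilon^{\beta+o(1)}\big)^{\varepsilon^{-1+o(1)}}\to0.$$
This contradicts the lower bound on $P(\mathcal E_2)$ and proves Theorem 1. ∎

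## 6. Construction of the couplings

In this section we prove Theorems 2 and 3.

### 6.1. Coupling two Gaussian measures

Let $\mu$ be a centered Gaussian measure on a separable Banach space, and let $K$ be its Cameron-Martin unit ball. Then $K$ is compact and convex, and its support function at a linear functional is the standard deviation of that functional. If $\mu(E)\ge1/2$ and $r\ge0$, the isoperimetric inequality [3] and the shift inequality [11] state that
$$\mu(E+rK)\ge\Phi(r),\qquad \mu(E+u)\ge\Phi(-r)\quad\text{for }u\in rK. \tag{9}$$
Here $\Phi$ is the standard normal distribution function.

We also use Strassen's theorem [16]. Two laws $\mu_1,\mu_2$ on Polish spaces have a coupling supported on a closed relation $\Gamma$ if $\mu_1(E)\le\mu_2(\Gamma(E))$ for every compact $E$, where $\Gamma(E)$ is the set of points related to some point of $E$.

**Lemma 1.** *Let $X_1,X_2$ be centered Gaussian vectors in a separable Banach space, with $P(\|X_i\|\le m_0)\ge1/2$. Suppose that for every linear functional $f$ of norm at most one, the standard deviations of $f(X_1)$ and $f(X_2)$ differ by at most $C$. Then there is a coupling such that*
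$$P(\|X_1-X_2\|>3m_0+Cr)\le e^{-r^2/2}\qquad\text{for all }r\ge0.$$

*Proof.* Let $\mu_i$ be the laws, $K_i$ their Cameron-Martin balls, and $\mathbb B$ the closed unit ball. By separation, $K_1\subset K_2+C\mathbb B$ and $K_2\subset K_1+C\mathbb B$. Define the Lipschitz functions
$$d_i(x)=\inf_{r'\ge0}\big(Cr'+\operatorname{dist}(x,r'K_i)\big)$$
and the closed relation
$$\Gamma=\{(x,y):\|x-y\|\le2m_0+\max(d_1(x),d_2(y))\}.$$

If $x\in rK_1+m_0\mathbb B$, then
$$\operatorname{dist}(x,rK_2)\le d_1(x)+m_0. \tag{10}$$
Indeed, for $r'\le r$ the left side is at most $Cr'+\operatorname{dist}(x,r'K_1)$, and for $r'>r$ it is at most $Cr+m_0\le Cr'+m_0$.

Let $E$ be compact, and let $r\ge0$ satisfy $\Phi(-r)<\mu_1(E)$. By (9), $E$ meets $rK_1+m_0\mathbb B$. By (10), $\Gamma(E)$ then contains $u+m_0\mathbb B$ for some $u\in rK_2$. So $\mu_2(\Gamma(E))\ge\Phi(-r)$, and therefore
$$\mu_2(\Gamma(E))\ge\min(\mu_1(E),1/2).$$
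The symmetric inequality holds as well.

If $\mu_1(E)>1/2$, every compact $E'$ disjoint from $\Gamma(E)$ has $\mu_2(E')\le1/2$, and no point of $E$ is related to it. The symmetric inequality gives $\mu_2(E')\le1-\mu_1(E)$. Thus Strassen's condition holds for every $E$.

Finally, (9) gives $P(d_i(X_i)>m_0+Cr)\le\Phi(-r)$, and $2\Phi(-r)\le e^{-r^2/2}$. ∎

### 6.2. Coupling on one block

Here we work in fast time, that is, we set $\varepsilon=1$ in the definition of $M$. Let $F:\mathbb R\to\mathbb C$ have compact support and finite total variation $\mathrm{TV}(F)$. The integrals $\int\langle F,dW\rangle$ and $\int\langle F,dM\rangle$ have variances
$$\sigma_W(F)^2=\int|F|^2dt,\qquad \sigma_M(F)^2=\int|F|^2dt+\rho\operatorname{Re}\int F^2e^{-2it}dt.$$
Integration by parts gives
$$|\sigma_M(F)^2-\sigma_W(F)^2|\le\sup|F|\cdot\mathrm{TV}(F). \tag{11}$$
The two constants come from the following lemma, which is proved in the Appendix.

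**Lemma 2.** *(a) If $F$ is a real function times a fixed unit vector, then $|\sigma_M(F)-\sigma_W(F)|\le\frac\kappa2\mathrm{TV}(F)$.*

*(b) If $\rho=1$, then for every $F$ as above, $|\sigma_M(F)-\sigma_W(F)|\le\mathrm{TV}(F)/\sqrt{2\pi}$.*

We treat two cases together. In the *radial case*, $C_0=\kappa/2$ and $\Pi=\langle n,\cdot\rangle$ for a unit vector $n$. In the *planar case*, $\rho=1$, $C_0=1/\sqrt{2\pi}$, and $\Pi$ is the identity. In both cases $C_0<1/2$.

Fix a positive integer $k$, and let $\ell=2\pi k^2$. Both $M_\ell$ and $W_\ell$ have law $N(0,\ell\mathbf I)$. With $\Sigma(t)=\operatorname{Cov}(M_t)$, define the bridges
$$M^\circ_t=M_t-\Sigma(t)M_\ell/\ell,\qquad W^\circ_t=W_t-tW_\ell/\ell,\qquad 0\le t\le\ell.$$
They are independent of $M_\ell$ and $W_\ell$, respectively. Call $[0,\pi k)$ and $(\ell-\pi k,\ell]$ the *end zones*. Let $g=k^{1/4}$ on the end zones and $g=1$ elsewhere.

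**Lemma 3.** *The bridges can be coupled so that, for all $t\in[0,\ell]$,*
$$|\Pi(M^\circ_t-W^\circ_t)|\le g(t)\big(m_k+(C_0+4k^{-1/4})\xi\big),$$
*where $\xi\ge0$ and $P(\xi>r)\le e^{-r^2/2}$. The constant $m_k$ does not depend on $n$.*

*Proof.* We apply Lemma 1 to $\Pi M^\circ$ and $\Pi W^\circ$, with the norm $\sup_t|x_t|/g(t)$ on continuous paths. A functional of norm at most one is given by a vector measure $\mu$ with $\int g\,d|\mu|\le1$. In the radial case $\mu$ is parallel to $n$.

On $[0,\ell]$ let $F(t)$ be $\mu(t,\ell]$ minus its average over $t$, and set $F=0$ elsewhere. Then $|F|\le1$ and $\mathrm{TV}(F)\le3$. The functional has standard deviation $\sigma_W(F)$ at $W^\circ$. Since $\Sigma(t)-t\mathbf I$ has norm at most one, its standard deviation at $M^\circ$ is within $\ell^{-1/2}$ of $\sigma_M(F)$.

The variation of $F$ inside the end zones is at most $k^{-1/4}$. If $|F(0+)|$ and $|F(\ell-)|$ are both at most $2k^{-1/4}$, then $\mathrm{TV}(F)\le1+4k^{-1/4}$. Lemma 2 then gives $|\sigma_M-\sigma_W|\le C_0+2k^{-1/4}$. Otherwise $|F|\ge k^{-1/4}$ throughout one end zone. In that case $\sigma_W\ge k^{1/4}$, and (11) gives $|\sigma_M-\sigma_W|\le3k^{-1/4}$.

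So Lemma 1 applies with $C=C_0+4k^{-1/4}$. In the radial case, extend the coupling of the projections to the full bridges using their conditional laws. ∎

### 6.3. Staggered blocks

A single grid of blocks would lose the constant in the end zones. We avoid this by splitting the noise into $k$ independent parts with different grids.

For $j=1,\dots,k$, divide fast time at the points $2\pi kj+i\ell$, $i\ge0$. On each block of the $j$th grid, give two processes $M^j,W^j$ the same Gaussian total increment, independently over blocks and over $j$. Let $\mathcal G$ be the $\sigma$-field of all these increments.

Given $\mathcal G$, fill in the pairs of bridges independently, using Lemma 3. On the initial blocks $[0,2\pi kj]$ use independent bridges. In the radial case, the direction for each block may be chosen $\mathcal G$-measurably from a finite set. Such a choice does not affect the conditional law of the $M$-bridges, or that of the $W$-bridges. All division points are multiples of $2\pi$. Hence
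$$M=k^{-1/2}\sum_jM^j,\qquad W=k^{-1/2}\sum_jW^j$$
have the required laws.

Return to slow time by the scaling $x\mapsto\sqrt\varepsilon\,x_{\cdot/\varepsilon}$, and let $M,W$ drive $U,S$. Put $D^j=M^j-W^j$ and $D=M-W$. For now $k$ is fixed.

Each $D^j$ vanishes on its grid, and the oscillations of $M^j$ and $W^j$ over a block have Gaussian tails on the scale $\sqrt\varepsilon$. Thus $\sup_tE|D_t|=O(\sqrt\varepsilon)$, and $\|D^j\|/L$ has bounded moments of every order. From
$$U_t-S_t=D_t-\int_0^te^{-(t-u)}D_u\,du$$
we conclude that
$$\|U-S-D\|=o_P(L),\qquad E\|U-S\|^p=O(L^p)\quad\text{for every }p. \tag{12}$$

Times $t\le\ell\varepsilon$ contribute only $O_P(\sqrt\varepsilon)$ to the error. At a later time $t$, let $\Pi_j,\xi_j,g_j$ refer to the block of the $j$th grid that contains $t$, and let $Z_j$ be the fast-time increment of that block. Then
$$|\Pi_jD^j_t|\le\sqrt\varepsilon\,\Big(g_j\big(m_k+(C_0+4k^{-1/4})\xi_j\big)+|Z_j|/\ell\Big).$$
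The time $t$ lies in an end zone for at most one $j$, so $k^{-1}\sum_jg_j^2\le1+k^{-1/2}$.

Both $\sum_j\xi_j^2$ and $\sum_j|Z_j|^2/\ell$ are stochastically at most $\chi^2_{2k}$. Only $O(1/\varepsilon)$ different $k$-tuples of blocks occur, so both sums are at most $(2+o_P(1))\Lambda$, uniformly in $t$. The Cauchy-Schwarz inequality now yields
$$\sup_{\ell\varepsilon<t\le T}k^{-1/2}\sum_j|\Pi_jD^j_t|\le(C_k+o_P(1))L, \tag{13}$$
where
$$C_k=(1+k^{-1/2})^{1/2}(C_0+4k^{-1/4})+\ell^{-1/2}.$$
Note that $C_k\to C_0$ as $k\to\infty$.

### 6.4. Proof of Theorem 2

Let $\bar U$ solve (3) with all the bridges of the $M^j$ set to zero. It is $\mathcal G$-measurable, and $\|U-\bar U\|=O_P(L)$. For each block, choose $n$ from a finite $\varepsilon$-net of the unit circle, nearest to the direction of $\bar U$ at the start of the block. The choice is arbitrary if $\bar U=0$ there. Note that the largest oscillation of $U$ over a block is $O_P(L)$.

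First consider times at which $A_t\ge L\Lambda$. Uniformly over these times, all $k$ directions in use are within $o_P(1)$ of $U_t/A_t$. Also,
$$0\le R_t-A_t-\langle U_t/A_t,S_t-U_t\rangle\le\frac{|S_t-U_t|^2}{2A_t}=o_P(L).$$
By (12) and (13), $|A_t-R_t|\le(C_k+o_P(1))L$ at these times.

Next consider times at which $A_t<L\Lambda$. Call a block *central* if $|\bar U|\le2L\Lambda$ at its start. With probability tending to one, every block containing such a time is central, and every central block has $A\le3L\Lambda$ at its start.

At $t=2\pi i\varepsilon\le T$, with $i\ge1$, the covariance of $U_t$ is at least $e^{-2T}t\mathbf I$. So $P(A_t\le3L\Lambda)=O(\Lambda^3/i)$. Summing over $i$ and using Markov's inequality, there are at most $\Lambda^5$ central blocks with probability tending to one.

Centrality is determined by $\mathcal G$, and each individual bridge is independent of $\mathcal G$. The largest bridge on a central block is therefore $O_P(\sqrt{\varepsilon\log\Lambda})=o_P(L)$. Only the terms $|Z_j|/\ell$ remain, and they give $|U_t-S_t|\le(\ell^{-1/2}+o_P(1))L$ at these times.

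Thus $\|A-R\|\le(C_k+o_P(1))L$, which proves the first assertion on taking $k$ large. By (12), the $p$th powers of $\|A-R\|/L$ are uniformly integrable. Letting $k\to\infty$ gives $\limsup\mathcal W_p(A,R)/L\le\kappa/2$. Theorem 1 gives the matching lower bound for the infimum over all LIF diffusions, and $R$ is one of them. ∎

### 6.5. Proof of Theorem 3

The upper bounds follow directly from (12) and (13) in the planar case.

For the lower bounds take any coupling. The driving noises are recovered as $M_t=U_t+\int_0^tU_u\,du$ and $W_t=S_t+\int_0^tS_u\,du$. The $\pi$-periodic function
$$F(t)=\frac i\pi e^{it}\sin t=\frac{e^{2it}-1}{2\pi}$$
traces a circle of length one in each period, starting and ending at zero. It satisfies $\langle F(t),e^{it}\rangle=0$ and $\int_0^\pi|F|^2dt=1/(2\pi)$. Since $\rho=1$, the integral of $F(t/\varepsilon)$ against $dM$ vanishes. Integration by parts therefore gives
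$$\Big|\int_{j\pi\varepsilon}^{(j+1)\pi\varepsilon}\langle F(t/\varepsilon),dW_t\rangle\Big|\le(1+\varepsilon)\|U-S\|,\qquad 0\le j<\lfloor T/\pi\varepsilon\rfloor.$$
The integrals on the left are independent $N(0,\varepsilon/2\pi)$ variables. Their largest absolute value is $(1+o_P(1))L/\sqrt{2\pi}$, and the lower bounds follow. ∎

## 7. Discussion

For following the linearized amplitude under light damping, the model of Ditlevsen and Greenwood cannot be improved at leading order by changing its drift or its noise. The remaining error is the cost of using a time-homogeneous one-dimensional diffusion at all. The parameters of [5] give $\varepsilon\approx0.117$, for which the leading term $\kappa L/2$ is about $0.22$. The stationary mean of $R$ is about $0.89$. These numbers are only indicative, since our results are asymptotic.

The lower bound concerns subthreshold paths. A single statistic, such as the interspike interval distribution, may be approximated more accurately. Theorem 1 also leaves open models with jumps or with time-dependent coefficients, such as the periodic radial equation proposed in [17].

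Two further questions remain. Our couplings use the future of the noise, and we do not know the best constant for a LIF path that must be generated in real time. We have also not determined the two-dimensional constant for $0<\rho<1$.

## Appendix. Proof of Lemma 2

Piecewise linear interpolation approximates $F$ in $L^2$ without increasing its variation. By homogeneity, we may therefore assume that $F$ is continuous and piecewise linear, with $\mathrm{TV}(F)=1$.

**(a)** Write $F=fe^{i\varphi}$ with $f$ real. On an interval of length $a$, the integral of $1+\rho\cos2(t-\varphi)$ lies within $\rho|\sin a|$ of $a$. Its square root therefore differs from $\sqrt a$ by at most $\sqrt a-\sqrt{a-\rho|\sin a|}$. This is at most $\kappa$, because reducing $a$ by a multiple of $\pi$ can only increase it.

Let $u_*=\max|f|$, and let $N(u)$ be the number of intervals making up $\{|f|>u\}$. Then $N\ge1$ on $(0,u_*)$ and $2\int N\,du\le1$. Moreover,
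$$f^2=\int_0^{u_*}2u\,\mathbf 1_{\{|f|>u\}}\,du.$$
The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex and homogeneous of degree one, hence subadditive. It follows that
$$(\sigma_M-\sigma_W)^2\le\kappa^2\int_0^{u_*}2uN(u)\,du\le\kappa^2\big(u_*^2+2u_*(\tfrac12-u_*)\big)\le\frac{\kappa^2}4.$$

**(b)** On each of the finitely many intervals where $F\ne0$, write $F=re^{i\theta}$ and put $\alpha=\theta-t+\pi/2$. Then $\sigma_W^2=\int r^2dt$ and $\sigma_M^2=2\int r^2\sin^2\alpha\,dt$.

Fix $b\in(0,1)$. Let $G$ be the $\pi$-periodic Lipschitz function given by
$$G(\alpha)=\tfrac b2\sin(2\alpha/b)\quad\text{for }|\alpha|\le\pi b/2,\qquad G(\alpha)=0\quad\text{for }\pi b/2\le|\alpha|\le\pi/2.$$
Set $G'=0$ at the corners. Concavity gives $\sin(bu)\ge b\sin u$ on $[0,\pi/2]$, and so
$$G'(\alpha)\ge1-\frac2{b^2}\sin^2\alpha.$$
Also, $G'^2+4G^2/b^2\le1$.

We use $\theta'-\alpha'=1$ and integrate by parts. The boundary terms vanish because $r=0$ there. This gives
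$$\sigma_W^2-\frac{\sigma_M^2}{b^2}\le\int r^2G'(\alpha)(\theta'-\alpha')\,dt=\int r\big(G'(\alpha)\,r\theta'+2G(\alpha)\,r'\big)\,dt\le\int r\sqrt{(r\theta')^2+b^2r'^2}\,dt.$$

Parametrize the closed curve $F$ by arc length $u\in[0,1]$, and put $x=\int_0^1(dr/du)^2du$. Since $r$ vanishes at both ends, Wirtinger's inequality gives $\int_0^1r^2du\le x/\pi^2$. By the Cauchy-Schwarz inequality, the last integral is
$$\int_0^1r\sqrt{1-(1-b^2)(dr/du)^2}\,du\le\frac1\pi\sqrt{x\big(1-(1-b^2)x\big)}\le\frac1{2\pi\sqrt{1-b^2}}.$$
In particular,
$$\sigma_W^2\le\frac{\sigma_M^2}{b^2}+\frac1{2\pi(1-b^2)}.$$
Taking the infimum over $b$ gives $\sigma_W\le\sigma_M+1/\sqrt{2\pi}$.

For the other direction, note that $\sigma_M(F)^2+\sigma_M(iF)^2=2\sigma_W(F)^2$. Hence $\sigma_M(F)+\sigma_M(iF)\le2\sigma_W(F)$, and
$$\sigma_M(F)-\sigma_W(F)\le\sigma_W(iF)-\sigma_M(iF)\le1/\sqrt{2\pi}.\qquad∎$$
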